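\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Aut}{\mathtt{Aut}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\gm}{\mathbin{\#_s}}
\newcommand{\fin}{\hfill$\lrcorner$}

\title{\LARGE\bf Local certificates and convex rates for\\ path-complete $p$-dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The matrix inequalities that define path-complete $p$-dominance are not jointly convex in the cones and the rates. We show that their solutions can nevertheless be averaged, and use this to strengthen the dominated splitting theorem of Berger, Forni and Jungers. For arbitrary switching among finitely many modes in dimension $n$, the splitting exists as soon as every set of at most $n(n+1)/2$ modes contracts some quadratic $p$-cone, and this number is optimal. A similar statement holds for switching constrained by an automaton. The feasible logarithmic rates form a convex set, whose width bounds the speed of convergence from below. For a given automaton and rational modes, cones and rates can be found in time polynomial in the input size and in $\log(1/\varepsilon)$ whenever a solution with margin $\varepsilon$ exists.
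\end{abstract}

\section{INTRODUCTION}

Quadratic Lyapunov theory owes much of its success to convexity. The common quadratic Lyapunov functions of a set of matrices form a convex cone. They can therefore be computed efficiently and, by Helly's theorem, their existence is decided by subsets of bounded size. Dominance theory \cite{FS19} uses indefinite quadratic forms in order to prove convergence to a $p$-dimensional subspace rather than to a point. The aim of this paper is to recover the benefits of convexity in that setting.

Berger, Forni and Jungers \cite{BFJ18} attach a symmetric matrix $P_q$, with $p$ negative and $n-p$ positive eigenvalues, to each state of an automaton. To each transition $d=(q,\sigma,q')$ they attach a rate $\gamma_d$ and the inequality $A_\sigma^\top P_{q'}A_\sigma\prec\gamma_d^2P_q$. Their main theorem states that, if all these inequalities hold together, then every admissible signal has a dominated splitting, with some unspecified contraction ratio $\rho<1$. Berger and Jungers proved the converse, for a suitable automaton \cite{BJ19,BJ21}. For invertible modes, domination has also been characterized by multicones and by singular values \cite{ABY10,BG09,BPS19}, and by a uniform eigenvalue gap over all periodic words \cite{KP22} (see \cite{Bac26} for an extension to strongly bunched cocycles).

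The inequalities above are bilinear. They become linear matrix inequalities (LMIs) once the rates are fixed, and in \cite{BFJ18} the rates are guessed, subject to necessary conditions read off the cycles of the automaton. To our knowledge, no efficient way to find them was known, nor any way to combine solutions with different rates.

In this paper, we combine such solutions by a geometric mean of indefinite matrices. This improves the theorem of \cite{BFJ18} in three respects. Let $D=n(n+1)/2$, and discard the states that lie on no bi-infinite path.

First, the hypothesis becomes \emph{local}. For the one-state automaton, it suffices that any $D$ of the inequalities be solvable, with a cone and rates that depend on the chosen subset. This fails with $D-1$, for all $1\le p\le n-1$. For an automaton with state set $Q$, subsets of $|Q|(D+1)+1$ inequalities suffice, whereas subsets of $|Q|(D-1)$ do not in general.

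Second, the conclusion becomes \emph{quantitative}. The feasible vectors $(\log\gamma_d)$ form a convex set, and any $\rho>e^{-w}$ is valid, where $w$ is a width of this set. The bound converges to the best possible ratio as the automaton is refined.

Third, the theorem becomes \emph{effective}. For a given automaton and rational data, cones and rates certifying a prescribed ratio are computed in time polynomial in the input size and in $\log(1/\varepsilon)$, provided they exist with margin $\varepsilon$.

Section~\ref{sec-cert} defines local dominance and constructs the mean. Section~\ref{sec-behavior} contains the main theorem and the proof of its sharpness. The algorithm is the subject of Section~\ref{sec-algo}, after which we conclude.

\section{LOCALLY DOMINANT SYSTEMS}\label{sec-cert}

\subsection{Certificates of dominance}

Consider the switching linear system
\begin{equation}\label{eq-sys}
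x(t+1)=A_{\sigma(t)}x(t),\qquad \sigma(t)\in\Sigma=\{1,\dots,N\},
\end{equation}
with modes $A_\sigma\in\RR^{n\times n}$, possibly singular, and fix $1\le p\le n-1$. We write $P[x]=x^\top Px$, and $\|\cdot\|$ is the spectral norm. Multiplying all modes by a positive constant only rescales the rates, so we assume $\|A_\sigma\|\le1$ in all estimates.

An automaton $\Aut=(Q,\Sigma,\delta)$ has a finite nonempty set of states $Q$ and transitions $\delta\subseteq Q\times\Sigma\times Q$. A signal $\sigma(\cdot):\ZZ\to\Sigma$ is \emph{admissible} if it labels a bi-infinite path. We call $\Aut$ \emph{trim} if every state has an incoming and an outgoing transition. Deleting the states that lie on no bi-infinite path makes an automaton trim and preserves its admissible signals. The source and target of a transition $d$ are always denoted by $q$ and $q'$, and its mode by $A_d$.

\begin{definition}\label{def-cert}
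A \emph{certificate} for $\Aut$ consists of symmetric matrices $P_q$, $q\in Q$, each with $p$ negative and $n-p$ positive eigenvalues, and of rates $\gamma_d>0$ such that, for some $\varepsilon>0$,
\begin{equation}\label{eq-LMI}
A_d^\top P_{q'}A_d-\gamma_d^2P_q\preceq-\varepsilon I\qquad\text{for all }d\in\delta .
\end{equation}
It has \emph{margin} $\varepsilon$ if moreover $\|P_q\|\le1$ for all $q$. We let $\Theta\subseteq\RR^\delta$ be the set of vectors $\theta=(\log\gamma_d)_{d\in\delta}$ arising from certificates.\fin
\end{definition}

By \cite[Proposition~2]{BFJ18}, a certificate exists exactly when \eqref{eq-sys} is $p$-dominant with respect to $\Aut$. This means that, for suitable $P_q$, each $A_d$ maps the nonzero vectors of the cone $\{P_q[x]\le0\}$ into the interior of $\{P_{q'}[x]\le0\}$.

\begin{definition}
The system is \emph{$k$-locally $p$-dominant} with respect to $\Aut$ if $(Q,\Sigma,\delta')$ has a certificate for every $\delta'\subseteq\delta$ with $|\delta'|\le k$.\fin
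\end{definition}

No relation is required between the certificates of different subsets. The usual Helly theorem cannot glue them, because even the forms that suit a single mode need not make up a convex set.

\begin{example}\label{exa-nonconvex}
Let $n=4$, $p=2$, $Ax=(x_2,x_1,x_4,0)$ and $P=\diag(-a,-1,c,1)$ with $a,c>0$. Then $A^\top PA\prec\gamma^2P$ if and only if $c<\gamma^2<\min(a,1/a)$. A rate exists for $(a,c)=(1,0.9)$ and for $(9,0.1)$, but not for their arithmetic mean $(5,0.5)$. It does exist for their geometric mean $(3,0.3)$.\fin
\end{example}

\subsection{A geometric mean of indefinite forms}

Given $\RR^n=H\oplus V$ with $\dim H=p$, let $\calQ(H,V)$ be the set of symmetric matrices that are negative definite on $H$ and positive definite on $V$. This is a convex cone, and its elements have $p$ negative and $n-p$ positive eigenvalues. If $P,R\in\calQ(H,V)$, then $R+tP$ is invertible for all $t\ge0$. Hence $P^{-1}R$ has no eigenvalue in $(-\infty,0]$, and we can use the principal power to define
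\[
P\gm R=P\,(P^{-1}R)^s,\qquad 0\le s\le1 .
\]
This matrix is continuous in $(s,P,R)$, equals $P$ at $s=0$ and $R$ at $s=1$, and satisfies
\begin{equation}\label{eq-hom}
(\alpha P)\gm(\beta R)=\alpha^{1-s}\beta^s\,(P\gm R),\qquad\alpha,\beta>0 .
\end{equation}

For positive definite matrices, this is the classical weighted geometric mean. The proof below follows the route of Kubo and Ando \cite{KA80} through the parallel sum of Anderson and Duffin \cite{AD69}. Up to a change of coordinates and a signature matrix, $\#_s$ is also the mean of accretive matrices of \cite{Dru15,RMF17}, for which part~(a) is known \cite{LS17,RMF17}. Part~(b), which compares two unrelated splittings through a possibly singular map, is our main tool. A related monotonicity property in indefinite spaces is due to Ando \cite{And04}.

\begin{proposition}\label{pro-mean}
Let $P,R\in\calQ(H,V)$ and $a,b>0$. The matrix $P\gm R$ is symmetric, and the following hold.

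(a) If $P[x]\ge a|x|^2$ and $R[x]\ge b|x|^2$ on $V$, then $(P\gm R)[x]\ge a^{1-s}b^s|x|^2$ on $V$. The same holds on $H$ for the negatives of the three forms. In particular, $P\gm R\in\calQ(H,V)$.

(b) Let $P',R'\in\calQ(H',V')$ and $A\in\RR^{n\times n}$. If $A^\top P'A\preceq P-aI$ and $A^\top R'A\preceq R-bI$, then
\[
A^\top(P'\gm R')A\preceq P\gm R-a^{1-s}b^sI .
\]
\fin
\end{proposition}

\begin{proof}
We may assume $0<s<1$. The parallel sum
\[
P:R=P(P+R)^{-1}R=R-R(P+R)^{-1}R
\]
is symmetric. For $z\notin(-\infty,0]$, we have $z^s=c_s\int_0^\infty\frac{tz}{1+tz}\,t^{-1-s}dt$ with $c_s=\sin(\pi s)/\pi$. Applying this to $P^{-1}R$ gives
\begin{equation}\label{eq-int}
P\gm R=c_s\int_0^\infty (P:tR)\,t^{-1-s}\,dt .
\end{equation}
Thus $P\gm R$ is symmetric. The same formula expresses $a^{1-s}b^s$ through $a:tb$. It is therefore enough to prove (a) and (b) with parallel sums in place of means, and with $a:b=ab/(a+b)$ in place of $a^{1-s}b^s$. One then replaces $(R,R',b)$ by $(tR,tR',tb)$ and integrates.

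Fix $x$ and put $y_0=(P+R)^{-1}Rx$. For every $y$,
\begin{equation}\label{eq-square}
P[y]+R[x-y]=(P:R)[x]+(P+R)[y-y_0],
\end{equation}
and $a|y|^2+b|x-y|^2\ge(a:b)|x|^2$.

(a) If $x\in V$, take $y\in V\cap(y_0+H)$. The last term of \eqref{eq-square} is nonpositive, so $(P:R)[x]\ge P[y]+R[x-y]\ge(a:b)|x|^2$. If $x\in H$, take $y\in H\cap(y_0+V)$ and reverse the signs.

(b) For $0\ne h\in H$, we have $(P'+R')[Ah]\le(P+R)[h]<0$. Hence $AH\oplus V'=\RR^n$. Put $z_0=(P'+R')^{-1}R'Ax$. We can then choose $y\in y_0+H$ such that $Ay\in z_0+V'$. Using \eqref{eq-square} first for $P',R'$ at $Ax$, and then for $P,R$ at $x$, we get
\begin{align*}
(P':R')[Ax]&\le P'[Ay]+R'[A(x-y)]\\
&\le P[y]+R[x-y]-(a:b)|x|^2\\
&\le(P:R)[x]-(a:b)|x|^2 .
\end{align*}
\end{proof}

\section{THE ASYMPTOTIC BEHAVIOR OF\\ LOCALLY DOMINANT SYSTEMS}\label{sec-behavior}

For a given signal, let $\Phi(t,t_0)=A_{\sigma(t-1)}\cdots A_{\sigma(t_0)}$, with $\Phi(t_0,t_0)=I$. A \emph{dominated splitting} is a family of decompositions $\RR^n=H(t)\oplus V(t)$, $t\in\ZZ$, with $\dim H(t)=p$, $A_{\sigma(t)}H(t)=H(t+1)$ and $A_{\sigma(t)}V(t)\subseteq V(t+1)$, such that, for some $C\ge1$ and $\rho\in(0,1)$,
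\begin{equation}\label{eq-dom}
\frac{|\Phi(t,t_0)v|}{|\Phi(t,t_0)h|}\le C\rho^{t-t_0}\,\frac{|v|}{|h|}
\end{equation}
for all $t\ge t_0$, $v\in V(t_0)$ and $0\ne h\in H(t_0)$. Its existence and uniqueness are the conclusion of \cite[Theorem~3]{BFJ18}.

We need three more objects. Let $\calF$ be the polytope of transition frequencies, that is, of vectors $m\in\RR^\delta$ with $m\ge0$, $\sum_dm_d=1$, and equal inflow and outflow at each state. Let $\rho^\star$ be the infimum of the ratios $\rho$ for which \eqref{eq-dom} holds, with a common constant $C$, for all admissible signals. Finally, we use the product lift of \cite{PEDJ16} in the following form. The automaton $\Aut^j$ keeps the states $Q$ and has, for each path of length $j$ in $\Aut$, a chain of $j$ transitions with the same labels and endpoints, running through $j-1$ new states. It has the same admissible signals as $\Aut$, and it is trim if $\Aut$ is.

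\begin{theorem}[Dominated splitting from local data]\label{thm-main}
Let $\Aut$ be trim. Let $k=D$ if $|Q|=1$, and $k=|Q|(D+1)+1$ otherwise. Assume that \eqref{eq-sys} is $k$-locally $p$-dominant with respect to $\Aut$. Then:

(i) $\Aut$ has a certificate, and $\Theta$ is open and convex.

(ii) There is $w=w(\Aut)\in(0,\infty]$ such that
\begin{equation}\label{eq-width}
\begin{split}
w&=\min_{m\in\calF}\ \sup_{\theta,\theta'\in\Theta}\langle m,\theta'-\theta\rangle\\
&=\sup_{\theta,\theta'\in\Theta}\ \min_{d\in\delta}\,(\theta'_d-\theta_d).
\end{split}
\end{equation}

(iii) Every admissible signal has a unique dominated splitting. For each $\rho\in(e^{-w},1)$, \eqref{eq-dom} holds with $C$ independent of the signal. If two certificates of margin $\varepsilon$ have rates with $\gamma_d\le\rho\gamma'_d$ for all $d$, one can take $C=\varepsilon^{-3/2}$.

(iv) $\Aut^j$ has a certificate for all large $j$, and $e^{-w(\Aut^j)}\to\rho^\star$ as $j\to\infty$.\fin
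\end{theorem}

A certificate for $\Aut$ serves for every subset of transitions, so the theorem contains \cite[Theorem~3]{BFJ18}. It applies to any language for which $\Aut$ is path-complete.

The proof starts with two lemmas, based on standard cone-field arguments \cite{New04,Woj01}. We give the details because we need explicit constants and allow singular modes. Eigenvalues $\lambda_1,\dots,\lambda_n$ are ordered by decreasing modulus.

\begin{lemma}\label{lem-unique}
A signal has at most one dominated splitting. If a signal of period $\ell$ has one, then $B=\Phi(\ell,0)$ satisfies $|\lambda_p|>|\lambda_{p+1}|$, and $H(0)$ and $V(0)$ are the spectral subspaces of $B$ for $\lambda_1,\dots,\lambda_p$ and for the other eigenvalues.\fin
\end{lemma}

\begin{proof}
Let $(H,V)$ and $(H',V')$ be dominated splittings. If $V(t_0)\ne V'(t_0)$, pick $v\in V(t_0)\setminus V'(t_0)$ and $v'\in V'(t_0)\setminus V(t_0)$. Since $v$ has a nonzero $H'$-component, $\Phi(t,t_0)v\ne0$ and $|\Phi(t,t_0)v'|=o(|\Phi(t,t_0)v|)$ as $t\to\infty$. The symmetric statement also holds, which is absurd. So $V=V'$.

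Let $x_t\in H'(t)$. For $\tau\le t$, let $x_\tau\in H'(\tau)$ be its preimage, and write $x_\tau=h_\tau+v_\tau$ along $H(\tau)\oplus V(\tau)$. Suppose $v_t\ne0$. Then $h_t\ne0$, since $H'(t)\cap V(t)=\{0\}$. Applying \eqref{eq-dom} to the pairs $(x_\tau,v_\tau)$ and $(h_\tau,v_\tau)$ gives $|x_\tau|+|h_\tau|=o(|v_\tau|)$ as $\tau\to-\infty$. This contradicts $v_\tau=x_\tau-h_\tau$. So $H=H'$.

For a periodic signal, uniqueness makes the splitting periodic. Thus $H(0)$ and $V(0)$ are invariant under $B$, and \eqref{eq-dom} separates the moduli of the two spectra by Gelfand's formula.
\end{proof}

\begin{lemma}\label{lem-one}
Let a trim automaton have a certificate of margin $\varepsilon$. Then $\varepsilon\le\gamma_d^2\le1/\varepsilon$ for all $d$, and
\begin{align}
P_q[x]\le0&\ \Rightarrow\ P_{q'}[A_dx]\le-\varepsilon|x|^2\le-\varepsilon|A_dx|^2,\label{eq-fwd}\\
P_{q'}[A_dx]\ge0&\ \Rightarrow\ P_q[x]\ge\varepsilon^2|x|^2.\label{eq-bwd}
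\end{align}
The signal of any bi-infinite path, with states $q_t$ and transitions $d_t$, has a dominated splitting. For $h\in H(t_0)$, $v\in V(t_0)$ and $t\ge t_0$,
\begin{gather}
P_{q_{t_0}}[h]\le-\varepsilon|h|^2,\qquad P_{q_{t_0}}[v]\ge\varepsilon^2|v|^2,\label{eq-signs}\\
\begin{aligned}
|\Phi(t,t_0)h|^2&\ge\varepsilon\,|h|^2\textstyle\prod_{t_0\le\tau<t}(\gamma_{d_\tau}^2+\varepsilon),\\
|\Phi(t,t_0)v|^2&\le\varepsilon^{-2}|v|^2\textstyle\prod_{t_0\le\tau<t}(\gamma_{d_\tau}^2-\varepsilon).
\end{aligned}\label{eq-growth}
\end{gather}
\fin
\end{lemma}

\begin{proof}
Implication \eqref{eq-fwd} is immediate from \eqref{eq-LMI}. Since $q$ has an incoming transition, \eqref{eq-fwd} provides a unit vector $h$ with $P_q[h]\le-\varepsilon$. Then $-1\le P_{q'}[A_dh]\le-\gamma_d^2\varepsilon$, so $\gamma_d^2\le1/\varepsilon$. If $P_{q'}[A_dx]\ge0$, then $\gamma_d^2P_q[x]\ge\varepsilon|x|^2$. This gives \eqref{eq-bwd}. It also gives $\gamma_d^2\ge\varepsilon$, because the preimage of the positive spectral subspace of $P_{q'}$ has dimension at least $n-p\ge1$.

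For $|t|<T$, let $H^T(t)$ be the image under $\Phi(t,-T)$ of the negative spectral subspace of $P_{q_{-T}}$. Let $V^T(t)$ be the preimage under $\Phi(T,t)$ of the positive spectral subspace of $P_{q_T}$. By \eqref{eq-fwd} and \eqref{eq-bwd}, these spaces satisfy \eqref{eq-signs} and have dimensions $p$ and $n-p$. Along a subsequence $T\to\infty$, they converge for every $t$. The limits are forward invariant and satisfy \eqref{eq-signs}, so they are complementary.

As $\|P_q\|\le1$, \eqref{eq-LMI} implies $A_d^\top P_{q'}A_d\preceq(\gamma_d^2\pm\varepsilon)P_q$ for both signs. Iterating with the plus sign on $H$ and the minus sign on $V$, and using \eqref{eq-signs}, gives \eqref{eq-growth}. In turn, \eqref{eq-growth} gives $A_{\sigma(t)}H(t)=H(t+1)$ and \eqref{eq-dom}.
\end{proof}

The splitting does not depend on the certificate that produced it. This is what allows any two certificates to be averaged.

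\begin{proposition}\label{pro-convex}
Let $(P,\gamma)$ and $(R,\gamma')$ be certificates for a trim automaton. For $0\le s\le1$, the matrices $P_q\gm R_q$ are well defined, and they form a certificate with rates $\gamma_d^{1-s}(\gamma'_d)^s$.\fin
\end{proposition}

\begin{proof}
For each state $q$, choose a bi-infinite path that is at $q$ at time $0$. Let $H_q\oplus V_q$ be the splitting of its signal at that time. By Lemma~\ref{lem-unique} and \eqref{eq-signs}, the matrix at $q$ of \emph{every} certificate lies in $\calQ(H_q,V_q)$. By Proposition~\ref{pro-mean}(a), so does $P_q\gm R_q$. Now apply Proposition~\ref{pro-mean}(b) to the pairs $(\gamma_d^2P_q,(\gamma'_d)^2R_q)$ and $(P_{q'},R_{q'})$, and use \eqref{eq-hom}.
\end{proof}

We also use the topological Helly theorem \cite{Hel30}, in the following form. \emph{Consider finitely many open subsets of $\RR^r$ such that the intersection of each nonempty subfamily is empty or contractible. If every subfamily with at most $r+1$ members has a common point, then so does the whole family.} Indeed, by the nerve theorem, a minimal subfamily without a common point, with $j$ members, has a union homotopy equivalent to the sphere $S^{j-2}$. This forces $j-2<r$.

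\medskip
\noindent\emph{Proof of Theorem~\ref{thm-main}.}
(i) For $\delta'\subseteq\delta$, let $\calU(\delta')$ be the set of families $(P_q)_{q\in Q}$, each $P_q$ of unit Frobenius norm, that form a certificate for $(Q,\Sigma,\delta')$ with some rates. Rescaling a single $P_q$ only changes the rates, so $\calU(\delta')\ne\emptyset$ whenever $\delta'$ has a certificate. Each transition has its own rate, so
\[
\calU(\delta'\cup\delta'')=\calU(\delta')\cap\calU(\delta'').
\]
The unit sphere of symmetric matrices, minus the point $I/\sqrt n$, is homeomorphic to $\RR^{D-1}$. We may thus view all the $\calU(\delta')$ as open subsets of $\RR^r$, with $r=|Q|(D-1)$.

Suppose that $(Q,\Sigma,\delta')$ is trim and $R\in\calU(\delta')$. By Proposition~\ref{pro-convex}, the map $(s,P)\mapsto(P_q\gm R_q)_q$, followed by normalization, contracts $\calU(\delta')$ to the point $R$.

If $|Q|=1$, every nonempty $\delta'$ is trim. Helly's theorem applies to the sets $\calU(\{d\})$, with $r+1=D$. If $|Q|>1$, choose one incoming and one outgoing transition at each state. They form a set $\delta_0$ with $|\delta_0|\le2|Q|$, all of whose supersets are trim. Helly's theorem applies to the sets $\calU(\delta_0\cup\{d\})$, because $2|Q|+r+1=k$. In both cases $\calU(\delta)\ne\emptyset$.

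The set $\Theta$ is open since \eqref{eq-LMI} is strict, and it is convex by Proposition~\ref{pro-convex}.

(ii) Define $w$ by the second line of \eqref{eq-width}. It is positive because $\Theta$ is open. For every $m\in\calF$, the supremum in the first line is at least $w$. This settles the case $w=\infty$.

If $w<\infty$, the convex set $\Theta-\Theta$ does not meet $\{u:u_d>w\text{ for all }d\}$. A separating hyperplane gives $m\ge0$ with $\sum_dm_d=1$ and $\langle m,u\rangle\le w$ on $\Theta-\Theta$. Replacing each $P_q$ by $e^{2b_q}P_q$ shows that $\Theta$ is invariant under adding $(b_{q'}-b_q)_{d\in\delta}$, for any $b\in\RR^Q$. Hence $m$ is orthogonal to all such vectors, which means that $m\in\calF$.

(iii) Existence and uniqueness follow from (i) and the two lemmas. If $\rho>e^{-w}$, there are two certificates with $\gamma_d\le\rho\gamma'_d$ for all $d$. After scaling, they have a common margin $\varepsilon$. Use \eqref{eq-growth} with the first certificate on $V$ and with the second on $H$. This gives \eqref{eq-dom} with $C=\varepsilon^{-3/2}$.

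(iv) Fix $\rho\in(\rho^\star,1)$ with its constant $C$, and a certificate for $\Aut$ of margin $\varepsilon$. Put $\eta=\varepsilon^2\le1$. Consider a path of length $j$ from $q$ to $q'$, with product $\Phi$, and extend it to a bi-infinite path. Let $\alpha$ be the norm of $\Phi$ on $V$, and $\beta>0$ its least gain on $H$. Then $\alpha\le C\rho^j\beta$. For $x=h+v$, \eqref{eq-signs} and Young's inequality give
\begin{align*}
P_q[x]&\ge\tfrac\eta2|v|^2-\tfrac3\eta|h|^2,\\
P_{q'}[\Phi x]&\le-\tfrac\eta2\beta^2|h|^2+\tfrac3\eta\alpha^2|v|^2 .
\end{align*}
So $\Phi^\top P_{q'}\Phi\prec\gamma^2P_q$ whenever $6\alpha^2/\eta^2<\gamma^2<\eta^2\beta^2/6$. As soon as $9C\rho^j\le\eta^2$, this holds both for $\gamma=3C\rho^j\beta/\eta$ and for $\gamma=\eta\beta/3$.

Take either value, and put the rate $\gamma^{1/j}$ on each transition of the corresponding chain of $\Aut^j$. If the modes of the chain are $B_1,\dots,B_j$, set $P^{(0)}=P_q$, $P^{(j)}=P_{q'}$ and
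\[
P^{(i)}=\gamma^{-2/j}B_{i+1}^\top P^{(i+1)}B_{i+1}+\zeta I,\qquad 0<i<j .
\]
For small $\zeta>0$, all $j$ inequalities of the chain are strict. Along a strict inequality, the number of nonpositive eigenvalues at the source is at most the number of negative eigenvalues at the target, since the mode is injective on any nonpositive subspace and maps it to a negative one. Hence each $P^{(i)}$ has $p$ negative and $n-p$ positive eigenvalues.

Doing this on every chain, once with the smaller value of $\gamma$ and once with the larger, yields two certificates for $\Aut^j$. Together with (iii), applied to $\Aut^j$, they give
\[
\rho^\star\le e^{-w(\Aut^j)}\le(9C/\eta^2)^{1/j}\rho .
\]
Let $j\to\infty$ and then $\rho\downarrow\rho^\star$.\hfill$\blacksquare$
\medskip

\begin{example}
In \cite[Example~1]{BFJ18}, the modes $\diag(2,4)$ and $\diag(1,1/8)$ alternate on a two-state cycle. Their product is $\diag(2,1/2)$, so any certificate has $1/2<\gamma_1\gamma_2<2$. Diagonal matrices $P_q$ realize all such rates. This region is not convex, but its logarithm $\Theta$ is a strip. Here $\calF=\{(1/2,1/2)\}$ and $e^{-w}=1/2=\rho^\star$.\fin
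\end{example}

We now show that the number $k$ in Theorem~\ref{thm-main} is optimal for one state, and optimal up to an additive term $2|Q|$ in general. In the counterexample, the splitting itself fails to exist, so no other automaton can help.

\begin{proposition}\label{pro-sharp}
Let $1\le p\le n-1$, let $Q$ be a finite nonempty set, and let $N=|Q|(D-1)+1$. There are $N$ invertible modes and a strongly connected automaton on $Q$, with one transition per mode, such that \eqref{eq-sys} is $(N-1)$-locally $p$-dominant, while some admissible periodic signal has no dominated splitting.\fin
\end{proposition}

\begin{proof}
Write $x=(a,b,h,v)\in\RR\times\RR\times\RR^{p-1}\times\RR^{n-p-1}$, and set
\[
P_0[x]=-2ab-|h|^2+|v|^2,\quad Ux=(a+b,b,2h,v/2).
\]
The form $P_0$ has $p$ negative and $n-p$ positive eigenvalues. The difference $P_0[x]-P_0[Ux]=2b^2+3|h|^2+\frac34|v|^2$ vanishes only on the line spanned by $e=(1,0,0,0)$. Moreover $Ue=e$ and $P_0[e]=0$.

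A quadratic form that vanishes on $\{P_0[x]=0\}$ is a multiple of $P_0$. To see this, choose coordinates in which $P_0[(y,z)]=|z|^2-|y|^2$, and evaluate the form at $(y,\pm z)$ for unit vectors $y,z$. The matrices $xx^\top$ with $P_0[x]=0$ therefore span a space of dimension $D-1$. Choose a set $X$ of $D-1$ such vectors $x$ that gives a basis.

Enumerate $Q\times X$ as $(q_i,x_i)$, $1\le i<N$, and add $(q_N,x_N)=(q_1,2x_1)$. By Witt's theorem, there are invertible matrices $G_i$ with $G_i^\top P_0G_i=P_0$ and $G_ie=x_i$. With indices modulo $N$, take the transitions $(q_i,i,q_{i+1})$ and the modes
\[
A_i=G_{i+1}UG_i^{-1}.
\]
Then $A_ix_i=x_{i+1}$, and $P_0-A_i^\top P_0A_i\succeq0$ has kernel $\RR x_i$.

Omit one transition $j$. There are numbers $r_1,\dots,r_N$ with $r_i>r_{i+1}$ for all $i\ne j$. Adding a common constant, we arrange that $r_N=4r_1$. By the choice of $X$, there are symmetric matrices $R_q$ with $R_{q_i}[x_i]=r_i$ for $i<N$, and this equality then holds for $i=N$ too. Put $P_q=P_0+\zeta R_q$. For $i\ne j$, the matrix $P_{q_i}-A_i^\top P_{q_{i+1}}A_i$ is a positive semidefinite matrix plus $\zeta$ times a form that is positive on its kernel. So it is positive definite for small $\zeta>0$, and we have a certificate for the remaining $N-1$ transitions.

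Finally, $A_N\cdots A_1=G_1U^NG_1^{-1}$ has $\lambda_p=\lambda_{p+1}=1$. By Lemma~\ref{lem-unique}, the corresponding periodic signal has no dominated splitting.
\end{proof}

\section{ALGORITHM}\label{sec-algo}

Convexity of $\Theta$ does not by itself tell us where to look after an infeasible guess of the rates. To obtain a direction, we make the modes artificially more dominant until the guess becomes feasible. A dual solution of the resulting LMIs then gives a cutting plane, which is valid for the original system.

\begin{theorem}\label{thm-algo}
There is a deterministic algorithm with the following properties. Its input is a trim automaton, rational modes of norm at most one, the index $p$, and a rational $\varepsilon\in(0,1)$. It runs in time polynomial in the bit size of the input. It either returns a certificate with rational $P_q$ and $\gamma_d^2$, or correctly reports that no certificate of margin $\varepsilon$ exists.

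If a rational $\rho\in(0,1)$ is added to the input, it either returns two certificates with $\gamma_d\le\rho\gamma'_d$ for all $d$, or correctly reports that no such pair of margin $\varepsilon$ exists.\fin
\end{theorem}

The returned margin may be smaller than $\varepsilon$. We use three standard facts.
\begin{itemize}
\item[(F1)] The eigenvalues and spectral projectors of a rational matrix can be computed to any number of bits, in time polynomial in that number and in the size of the matrix \cite{Cai94}.
\item[(F2)] A convex function that can be approximated in polynomial time can be minimized within $\eta$, over a convex body with a polynomial-time membership test and known inner and outer balls, in time polynomial in the data and in $\log(1/\eta)$ \cite[Section~4.3]{GLS88}. Our functions are Lipschitz, so a small move towards the inner ball makes the result exactly feasible.
\item[(F3)] Suppose that each point queried by the ellipsoid method is answered by a hyperplane separating it from a fixed cube of side $1/\kappa$ inside a known box. Then the number of queries and their bit size are polynomial in the dimension, in $\log\kappa$ and in the bit size of the box \cite[Section~3.2]{GLS88}.
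\end{itemize}

\begin{proof}
Assume that a certificate of margin $\varepsilon$ exists. We describe a procedure that then finds a certificate within a polynomial time bound. On a general input, we run it for that long, check any output exactly, and report nonexistence if it fails.

\emph{Step 1: coordinates.} Consider a simple cycle and its product. By Lemmas~\ref{lem-unique} and~\ref{lem-one}, $|\lambda_p|^2-|\lambda_{p+1}|^2\ge\varepsilon^{|Q|}$, and the two spectral subspaces satisfy \eqref{eq-signs} for the unknown certificate. By (F1), we can compute rational subspaces of the same dimensions within an angle $\varepsilon^2/4$ of them. The unknown form is still negative definite on the first and positive definite on the second.

Each state $q$ can be reached from a simple cycle, and leads to a simple cycle, by paths of length between $1$ and $|Q|$. Push the negative subspace forward along the first path, and pull the positive subspace back along the second. By \eqref{eq-fwd} and \eqref{eq-bwd}, we obtain rational subspaces of dimensions $p$ and $n-p$ on which the unknown $P_q$ satisfies \eqref{eq-signs}. Let the columns of $T_q$ be rational bases of these two subspaces. We replace $A_d$ by $T_{q'}^{-1}A_dT_q$ and $P_q$ by $T_q^\top P_qT_q$. All the $T_q^{\pm1}$ have polynomial bit size.

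Let $J=\diag(-I_p,I_{n-p})$. For $\kappa\ge4$, let $\calC$ be the set of symmetric $P$ such that
\[
JP+PJ\succeq\tfrac2\kappa I\qquad\text{and}\qquad JP+PJ\succeq\tfrac2\kappa P^2 .
\]
This set is convex and contains the ball of radius $1/4$ around $J$. The first condition says that the diagonal blocks satisfy $-P_{11}\succeq I/\kappa$ and $P_{22}\succeq I/\kappa$. The second is the same condition on $P^{-1}$. In particular, $\|P^{\pm1}\|\le\kappa$ on $\calC$. Since $(P\gm R)^{-1}=P^{-1}\gm R^{-1}$, Proposition~\ref{pro-mean}(a) shows that $\calC$ is closed under $\#_s$. Moreover,
\begin{equation}\label{eq-lip}
\|P\gm R-P\|\le2\kappa^3s\qquad\text{for }P,R\in\calC .
\end{equation}
Indeed, $(P:tR)-\frac t{1+t}P=\frac t{1+t}P(P+tR)^{-1}(R-P)$ has norm at most $2\kappa^3t/(1+t)^2$. Insert this in \eqref{eq-int}, and use $c_s\int_0^\infty t^{-s}(1+t)^{-2}dt=s$.

Let $\ell=\lceil\log(1/\varepsilon)\rceil+1$ and $\calB=[-\ell,\ell]^\delta$. By Lemma~\ref{lem-one}, the unknown log-rates have modulus at most $\frac12\log(1/\varepsilon)$, and changing them by at most $\varepsilon^2/8$ leaves a margin $\varepsilon/2$. We can therefore compute an integer $\kappa\ge e^{2\ell}$, of polynomial bit size, such that $\|A_d\|\le\kappa$ and the following holds. There are $P^*\in\calC^Q$ and a cube $\Theta^*\subseteq\calB$ of side $1/\kappa$ with
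\begin{equation}\label{eq-target}
A_d^\top P^*_{q'}A_d\preceq e^{2\theta^*_d}P^*_q-\tfrac1\kappa I
\end{equation}
for all $d\in\delta$ and $\theta^*\in\Theta^*$.

\emph{Step 2: relaxation.} For $1\le\tau\le\kappa^5$, let $M=\diag(\tau I_p,\tau^{-1}I_{n-p})$, and define
\begin{align*}
S_d(P,\theta,\tau)&=e^{2\theta_d}P_q-MA_d^\top P_{q'}A_dM,\\
\mu(\theta,\tau)&=\max_{P\in\calC^Q}\ \min_{d\in\delta}\ \lambda_{\min}\big(S_d(P,\theta,\tau)\big).
\end{align*}
The value $\mu$ can be approximated by (F2), and it is $2\kappa^8$-Lipschitz in $\tau$. By \eqref{eq-target},
\begin{equation}\label{eq-relax}
S_d(P^*,\theta,\tau)\succeq e^{2\theta_d}P^*_q-e^{2\theta^*_d}MP^*_qM+\tfrac1\kappa M^2 .
\end{equation}
Put $b=\kappa^{-11}$. For $P\in\calC$, we have
\[
P-MPM=\diag\big((1-\tau^2)P_{11},(1-\tau^{-2})P_{22}\big)\succeq0 .
\]
Hence \eqref{eq-relax} gives
\begin{equation}\label{eq-stay}
S_d(P^*,\theta^*,\tau)\succeq bI\quad\text{for }\theta^*\in\Theta^*,\ 1\le\tau\le\kappa^5 .
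\end{equation}

Next, let $\theta\in\calB$ be arbitrary and $\tau=\kappa^5$. The right-hand side of \eqref{eq-relax} has diagonal blocks at least $\frac12\kappa^8I$ and $\frac12\kappa^{-2}I$, and an off-diagonal block of norm at most $\kappa^2$. Since $2\kappa^2|h||v|\le4\kappa^6|h|^2+\frac14\kappa^{-2}|v|^2$, we get
\begin{equation}\label{eq-easy}
\mu(\theta,\kappa^5)\ge\tfrac14\kappa^{-2}\ge b\qquad\text{for all }\theta\in\calB .
\end{equation}

\emph{Step 3: the cut.} Let $\theta\in\calB$, with all $e^{2\theta_d}$ rational. Estimate $\mu(\theta,1)$ within $b/100$. If the estimate is at least $b/4$, a nearly optimal $P$ is a certificate. We return it, in the original coordinates, and stop.

Otherwise, by \eqref{eq-easy}, the estimates at $\tau=1$ and $\tau=\kappa^5$ lie on opposite sides of $b/4$. By the Lipschitz bound, $O(\log\kappa)$ bisection steps find $\tau$ with $b/5\le\mu(\theta,\tau)\le b/3$. Fix this $\tau$, and put
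\[
s=b/(24\kappa^6),\qquad\eta=sb/24 .
\]
By the minimax theorem and (F2), we can compute $P\in\calC^Q$ and matrices $X_d\succeq0$ with $\sum_d\tr X_d=1$ such that
\begin{equation}\label{eq-dual}
\sum_d\tr\big(S_d(R,\theta,\tau)X_d\big)\le a+\eta\quad\text{for all }R\in\calC^Q,
\end{equation}
where $a=\min_d\lambda_{\min}(S_d(P,\theta,\tau))$. Then $a\le\mu(\theta,\tau)\le a+\eta$, so $b/6\le a\le b/3$. Define $c\in\RR^\delta$ by
\[
c_d=2e^{2\theta_d}\,\tr(P_qX_d).
\]
We claim that
\begin{equation}\label{eq-cut}
\langle c,\theta^*-\theta\rangle\ge b/12\qquad\text{for all }\theta^*\in\Theta^* .
\end{equation}

Let $u=\theta^*-\theta$ and $P^s_q=P_q\gm P^*_q\in\calC$. Apply Proposition~\ref{pro-mean}(b) to the map $A_dM$, using \eqref{eq-hom} and \eqref{eq-stay}. This gives
\[
S_d(P^s,\theta+su,\tau)\succeq a^{1-s}b^sI\succeq3^saI\succeq(1+s)aI .
\]
On the other hand, $|2u_d|\le4\ell\le\kappa$. By Taylor's formula and \eqref{eq-lip}, the matrix on the left equals
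\[
S_d(P^s,\theta,\tau)+2su_de^{2\theta_d}P_q+E_d,\qquad\|E_d\|\le\kappa^6s^2 .
\]
Multiply by $X_d$, take traces, sum over $d$, and use \eqref{eq-dual} with $R=P^s$. We obtain
\[
(1+s)a\le a+\eta+s\langle c,u\rangle+\kappa^6s^2 .
\]
Thus $\langle c,u\rangle\ge a-b/24-b/24\ge b/12$, which is \eqref{eq-cut}.

\emph{Step 4: the search.} Run the ellipsoid method in $\RR^\delta$. If a query $\hat\theta$ lies outside $\calB$, cut with a face of $\calB$. Otherwise, choose $\theta\in\calB$ with $|\theta_d-\hat\theta_d|\le b/(48\kappa^2)$ and with all $e^{2\theta_d}$ rational of polynomial size, and perform Step~3. If that step does not stop, then $\langle c,\theta^*-\hat\theta\rangle\ge b/24$ on $\Theta^*$, because $\sum_d|c_d|\le2\kappa^2$. So $c$ separates $\hat\theta$ from $\Theta^*$. By (F3), the procedure stops with a certificate after polynomially many queries.

For the second statement, work with two disjoint copies of the automaton, with log-rates $\theta$ and $\theta'$. Increasing $\kappa$ and shifting the cube slightly, we may assume $\theta_d-\theta'_d\le\log\rho-1/\kappa$ on $\Theta^*$. Before Step~3, test the rational inequalities $e^{2\theta_d}\le\rho^2e^{2\theta'_d}$. A violated one provides a cut. Hence the returned pair satisfies all of them.
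\end{proof}

Running the algorithm with $\varepsilon=2^{-1},2^{-2},2^{-4},\dots$ finds a certificate whenever one exists, with no prior knowledge of the margin. In the same way, it certifies any given rational $\rho\in(e^{-w},1)$, and Theorem~\ref{thm-main}(iii) then supplies the constant $C$.

\section{CONCLUSIONS}

All certificates for a trim automaton separate the same pairs of subspaces, and they can therefore be averaged geometrically. From this we derived a dominated splitting under a local hypothesis, a contraction ratio given by the width of a convex set, and an algorithm that finds the rates together with the cones.

The converse theorems of \cite{BJ19,BJ21} and the criteria of \cite{ABY10,BG09,BPS19,KP22} leave the automaton or the multicone free, or involve words of unbounded length. Our hypothesis concerns a prescribed automaton, and subsets of transitions whose size does not depend on the number of modes. Common invariant convex cones of $2\times2$ matrices were characterized in \cite{RSS10}. For a fixed family of forms, the interval of feasible rates and the growth bounds it yields go back to Wojtkowski \cite{Woj01}. This corresponds to giving both certificates in \eqref{eq-width} the same matrices, so the ratio $e^{-w}$ is never worse than the one obtained from such intervals.

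Some limitations remain. The algorithm is polynomial in $\log(1/\varepsilon)$, and it does not decide exact feasibility. It does not select the automaton, and the refinements $\Aut^j$ can grow exponentially with $j$. Finally, for $|Q|\ge2$, we have only located the least valid $k$ in Theorem~\ref{thm-main} between $|Q|(D-1)+1$ and $|Q|(D+1)+1$.

\begin{thebibliography}{99}

\bibitem{FS19} F.~Forni and R.~Sepulchre, ``Differential dissipativity theory for dominance analysis,'' \emph{IEEE Trans. Automat. Control}, vol.~64, 2019.

\bibitem{BFJ18} G.~O. Berger, F.~Forni, and R.~M. Jungers, ``Path-complete $p$-dominant switching linear systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018, pp.~6446--6451. arXiv:1808.09757.

\bibitem{BJ19} G.~O. Berger and R.~M. Jungers, ``A converse Lyapunov theorem for $p$-dominant switched linear systems,'' in \emph{Proc. European Control Conf.}, 2019, pp.~1263--1268.

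\bibitem{BJ21} G.~O. Berger and R.~M. Jungers, ``$p$-dominant switched linear systems,'' \emph{Automatica}, vol.~132, 109801, 2021.

\bibitem{ABY10} A.~Avila, J.~Bochi, and J.-C. Yoccoz, ``Uniformly hyperbolic finite-valued $\mathrm{SL}(2,\RR)$-cocycles,'' \emph{Comment. Math. Helv.}, vol.~85, 2010.

\bibitem{BG09} J.~Bochi and N.~Gourmelon, ``Some characterizations of domination,'' \emph{Math. Z.}, vol.~263, 2009.

\bibitem{BPS19} J.~Bochi, R.~Potrie, and A.~Sambarino, ``Anosov representations and dominated splittings,'' \emph{J. Eur. Math. Soc.}, vol.~21, 2019.

\bibitem{KP22} F.~Kassel and R.~Potrie, ``Eigenvalue gaps for hyperbolic groups and semigroups,'' \emph{J. Mod. Dyn.}, vol.~18, 2022.

\bibitem{Bac26} L.~Backes, ``From a gap in the Lyapunov spectrum to dominated splittings,'' arXiv:2609.28384, 2026.

\bibitem{KA80} F.~Kubo and T.~Ando, ``Means of positive linear operators,'' \emph{Math. Ann.}, vol.~246, 1980.

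\bibitem{AD69} W.~N. Anderson and R.~J. Duffin, ``Series and parallel addition of matrices,'' \emph{J. Math. Anal. Appl.}, vol.~26, 1969.

\bibitem{Dru15} S.~Drury, ``Principal powers of matrices with positive definite real part,'' \emph{Linear Multilinear Algebra}, vol.~63, 2015.

\bibitem{RMF17} M.~Ra\"{\i}ssouli, M.~S. Moslehian, and S.~Furuichi, ``Relative entropy and Tsallis entropy of two accretive operators,'' \emph{C. R. Math. Acad. Sci. Paris}, vol.~355, 2017.

\bibitem{LS17} M.~Lin and F.~Sun, ``A property of the geometric mean of accretive operators,'' \emph{Linear Multilinear Algebra}, vol.~65, 2017.

\bibitem{And04} T.~Ando, ``L\"owner inequality of indefinite type,'' \emph{Linear Algebra Appl.}, vol.~385, 2004.

\bibitem{PEDJ16} M.~Philippe, R.~Essick, G.~E. Dullerud, and R.~M. Jungers, ``Stability of discrete-time switching systems with constrained switching sequences,'' \emph{Automatica}, vol.~72, 2016.

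\bibitem{New04} S.~Newhouse, ``Cone-fields, domination, and hyperbolicity,'' in \emph{Modern Dynamical Systems and Applications}. Cambridge Univ. Press, 2004.

\bibitem{Woj01} M.~P. Wojtkowski, ``Monotonicity, $J$-algebra of Potapov and Lyapunov exponents,'' in \emph{Smooth Ergodic Theory and Its Applications}, Proc. Sympos. Pure Math., vol.~69. Amer. Math. Soc., 2001.

\bibitem{Hel30} E.~Helly, ``\"Uber Systeme von abgeschlossenen Mengen mit gemeinschaftlichen Punkten,'' \emph{Monatsh. Math. Phys.}, vol.~37, 1930.

\bibitem{Cai94} J.-Y. Cai, ``Computing Jordan normal forms exactly for commuting matrices in polynomial time,'' \emph{Internat. J. Found. Comput. Sci.}, vol.~5, 1994.

\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{RSS10} L.~Rodman, H.~Seyalioglu, and I.~M. Spitkovsky, ``On common invariant cones for families of matrices,'' \emph{Linear Algebra Appl.}, vol.~432, 2010.

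\end{thebibliography}
\end{document}
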